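# Optimal Ski Rental with Probabilistic Predictions, With and Without Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic classifier can tell an online algorithm how confident it is in each prediction. For ski rental, Shen, Vitercik and Wikum (2025) turned a classifier $f$ with mean-squared error $\eta$ and max calibration error $\alpha$ into an expected competitive ratio of $1+2\alpha+\min\{\mathbb E f+\alpha,\,2\sqrt{\eta+3\alpha}\}$. We replace this guarantee with tight ones. When $\eta$ is known, calibration is unnecessary: the optimal deterministic ratio is exactly $1+\min\{1,2\sqrt\eta\}$, and the optimal randomized ratio, which we give in closed form, is at most $1+\sqrt{2\eta}$. We also find both optima for cross-entropy, and the randomized optimum for every frequency of long seasons. When only $\alpha$ is known, we give a deterministic algorithm whose bound is strictly smaller for every $\alpha>0$. It lowers the coefficient of $\alpha$ under the root from $3$ to the optimal $1/4$. Finally, an expected calibration error of $\epsilon$ costs $\Theta(\epsilon^{1/2})$, while a smooth calibration error of $\epsilon$ costs $\Theta(\epsilon^{1/4})$.

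## 1 Introduction

*Algorithms with predictions* use machine-learned advice to improve on worst-case guarantees for online problems (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018). Such an algorithm has to decide how far to trust its advice. Shen et al. (2025) proposed to base this decision on *calibration*, the agreement of predicted probabilities with actual frequencies.

Their main result concerns ski rental with a predictor $f$ of whether the season outlasts the break-even point. If $f$ has mean-squared error $\eta$ and max calibration error $\alpha$, their Theorem 3.1 gives a deterministic algorithm that takes $\alpha$ as input and satisfies
$$\mathbb E[\mathrm{CR}]\le 1+2\alpha+\min\bigl\{\mathbb E[f(X)]+\alpha,\ 2\sqrt{\eta+3\alpha}\bigr\}.\tag{1}$$
They prove a matching lower bound for each single, perfectly calibrated prediction, but this does not determine the best form of (1). They leave guarantees in terms of cross-entropy and expected calibration error as open directions.

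This paper separates the roles of accuracy and calibration. An algorithm that knows the loss of its predictor needs no calibration. For randomized algorithms, the hardest predictors of a given loss are in fact perfectly calibrated. Calibration matters when the loss is unknown, and we determine at what rate miscalibration then degrades performance.

### 1.1 Our contributions

**Known loss.** We find the exact optimal deterministic and randomized ratios for every value of the mean-squared error or the cross-entropy (Theorem 3.1). For example, with purchase cost $b$, renting for
$$b\cdot\min\Bigl\{1,\ \sqrt\eta+\frac{(1-f(X))^2}{\sqrt\eta}\Bigr\}$$
days achieves $1+2\sqrt\eta$, however poorly $f$ is calibrated.

We then find the exact randomized optimum when long seasons have a known probability $\rho$ (Theorem 3.6). It is at most $1+2\sqrt{\rho\eta}$. Consequently, the excess over $1$ in (1) is too large by an unbounded factor even when $\alpha=0$.

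**Known calibration error.** With the same input as Shen et al. (2025), a deterministic algorithm achieves
$$\mathbb E[\mathrm{CR}]\le 1+2\alpha+\min\bigl\{\mathbb E[f(X)],\ \alpha+\sqrt{W^2+\rho^2\alpha}\bigr\}$$
for an explicit $W\le\min\{\rho,2\sqrt\eta,\sqrt{5\rho\eta}\}$ (Theorem 4.1). This is strictly below (1) for all $\alpha>0$, and it is the exact deterministic optimum at $\alpha=0$. We also obtain tight rates under expected and smooth calibration error (Theorem 4.4).

### 1.2 Related work

**Algorithms with predictions.** Without advice, the optimal ski rental ratios are $2$ (Karlin et al., 1988) and, with randomization, $e/(e-1)$ (Karlin et al., 1994). Kodialam (2019) studies the randomized game for one known probability of a long season. The exponential strategies and hard distributions that we use come from these works. Anand et al. (2020) use binary classifiers of bounded error.

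Other forms of advice include probabilistic intervals (Sun et al., 2024; Yoshinaga & Kawase, 2026) and full distributions (Cui & Dinitz, 2026; Kim & Fan, 2026). We know of no earlier work that determines the optimal ratio in terms of the loss of a probabilistic classifier.

**Calibration for decision-making.** Our supporting-line argument follows the duality between generalized entropy and robust Bayes decisions of Grünwald & Dawid (2004). Kiyani et al. (2025) use duality to derive minimax rules under partial calibration.

For bounded payoffs, Hartline et al. (2025) show that smooth calibration error $\epsilon$ allows decision loss $O(\sqrt\epsilon)$ after post-processing; see also Gopalan et al. (2026). We share their idea of smoothing the decision rule. Competitive ratios are unbounded, which changes the exponent.

## 2 Preliminaries

Let $X$ be a feature, $Y\in\{0,1\}$ a label, and $F=f(X)\in[0,1]$ a prediction. Write $P=\Pr[Y=1\mid F]$, and call $\rho=\Pr[Y=1]$ the *base rate*. We use the convention $0\cdot\infty=0$.

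**Losses.** The function $S(v,y)$ is either the squared error $(v-y)^2$ or the cross-entropy $-y\ln v-(1-y)\ln(1-v)$. The *loss* of $f$ is $\mathbb E\,S(F,Y)$. We denote a bound on it by $L$, or by $\eta$ for squared error. Both losses are proper: for all $p,v\in[0,1]$,
$$G(p):=pS(p,1)+(1-p)S(p,0)\ \le\ pS(v,1)+(1-p)S(v,0).\tag{2}$$
Here $G$ is $p(1-p)$ or the binary entropy. It is symmetric about $1/2$ and decreases to $0$ on $[1/2,1]$.

**Calibration.** The predictor is *calibrated* if $P=F$ almost surely. We use three measures of error:

- The *max calibration error* is $\operatorname{ess\,sup}|P-F|$.
- The *expected calibration error* is $\mathrm{ECE}=\mathbb E|P-F|$.
- The *smooth calibration error* is $\mathrm{smCE}=\sup_g\mathbb E[g(F)(Y-F)]$, over $1$-Lipschitz $g:[0,1]\to[-1,1]$ (Kakade & Foster, 2008).

Each measure is at most the one before it.

## 3 Ski Rental with Known Loss

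This section makes no calibration assumption. Proofs not given here are in Appendix A.

### 3.1 Setup

**Problem.** We use the continuous model of Shen et al. (2025), rescaled so that $b=1$. The season has length $Z>0$, and the label is $Y=\mathbb 1\{Z>1\}$. On a season of length $z$, renting until time $k\in[0,\infty]$ and then buying costs $z$ if $z\le k$, and $k+1$ otherwise.

The *excess* $\xi(k,z)\ge0$ is this cost divided by $\min\{z,1\}$, minus one. Directly from the definition,
$$\begin{aligned}
\xi(k,z)&=\mathbb 1\{z>k\}\,\frac{1+k-z}{z}\le\frac{\mathbb 1\{k<1\}}{k}&&\text{for }z\le1,\\
\xi(k,z)&=k&&\text{for }k\le1<z,\\
\xi(k,2)&\ge\min\{k,1\}&&\text{for all }k.
\end{aligned}\tag{3}$$

**Learning-augmented ski rental.** An algorithm maps $F$ to a purchase time $K$, which may be random. Its expected competitive ratio is $\mathbb E[\mathrm{CR}]=1+\mathbb E\,\xi(K,Z)$. The *optimal ratio* for a class of joint laws of $(F,Z)$ is the infimum over algorithms of the supremum of $\mathbb E[\mathrm{CR}]$ over the class.

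**Notation.** Let $\zeta(p)=2\sqrt{p(1-p)}$. For $t\in[0,1]$, put
$$r(t)=e^t-1-t,\qquad p(t)=\frac1{1+r(t)},\qquad s(t)=\frac{G(p(t))}{p(t)}.$$
For squared error, $s=r/(1+r)$. We will use the inequalities
$$t^2/2\le r(t)\le(e-2)t^2,\qquad 2r(t)\le r'(t)^2\le2e^tr(t).\tag{4}$$
The first pair follows from the power series. The second follows by integrating $(r'^2)'=2e^tr'$.

### 3.2 Ski rental with uncalibrated predictions

Algorithm 1 gives each outcome a budget for its excess. The budget is an affine function of the loss that the predictor would suffer on that outcome. A costly mistake by the algorithm therefore forces a costly mistake by the predictor.

**Theorem 3.1.** *Let $L>0$. Define $p_L\in[1/2,1)$ and $t_L\in(0,1]$ by*
$$G(p_L)=\min\{L,G(1/2)\},\qquad e^{t_L}-t_L=\min\{1/p_L,\ e-1\}.$$
*For predictors of loss at most $L$, the optimal ratios are exactly*
$$1+2\sqrt{p_L(1-p_L)}\quad\text{(deterministic)},\qquad 1+\frac{t_L}{e^{t_L}-t_L}\quad\text{(randomized)}.$$
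*Algorithm 1 attains both. The randomized lower bound holds even for calibrated predictors. So does the deterministic one when $p_L\ge4/5$.*

For squared error, the deterministic ratio is $1+\min\{1,2\sqrt\eta\}$. The randomized ratio is at most $1+\sqrt{2\eta}$, by (4). For cross-entropy, as $L\to0$, the two excesses are asymptotic to $2\sqrt{L/\ln(1/L)}$ and $\sqrt{2L/\ln(1/L)}$.

For $a\in[0,\infty)$, let $\mathcal R_a$ be the strategy whose purchase time $K\in[0,1]$ satisfies
$$\Pr[K\le u]=\min\{1,a(e^u-1)\}\qquad(0\le u<1).$$
Let $\mathcal R_\infty$ buy at time $0$.

> **Algorithm 1**
>
> **Input:** prediction $v$, parameters $c,d,\lambda\ge0$.
>
> *Deterministic version:* rent until time $\min\{1,\ d+\lambda S(v,1)\}$.
>
> *Randomized version:* follow $\mathcal R_a$ with $a=c+\lambda S(v,0)$.

**Prediction-level analysis.** We first record the standard analysis of exponential strategies. Let
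$$\varphi(a)=\max_{t\in[0,1]}\{t-a\,r(t)\}.$$

**Lemma 3.2.** *For finite $a$, the expected excess of $\mathcal R_a$ is at most $a$ when $z\le1$, and equals $\varphi(a)$ when $z>1$.*

The next lemma is the key step. Its hypotheses are inequalities about calibrated predictions, but its conclusion holds for every prediction on every instance.

**Lemma 3.3.** *Consider the guarantee*
$$\mathbb E\,\xi(K,z)\le c(1-y)+dy+\lambda S(v,y)\quad\text{for all }v\in[0,1],\ z>0,\tag{5}$$
*where $y=\mathbb 1\{z>1\}$.*

1. *The randomized version satisfies (5) if $t\le d+c\,r(t)+\lambda s(t)$ for all $t\in[0,1]$.*
2. *The deterministic version satisfies (5) if $c=d>0$ and $\zeta(p)\le c+\lambda G(p)$ for all $p\in[0,1]$.*

*Proof.* Let $A=c+\lambda S(v,0)$ and $B=d+\lambda S(v,1)$.

For part 1, if $A=\infty$, then the excess is $0$ for $y=1$ and the bound is vacuous for $y=0$. Otherwise Lemma 3.2 covers $y=0$. Apply (2) at $p(t)$ and divide by $p(t)$ to get $s(t)\le S(v,1)+r(t)S(v,0)$. The hypothesis then gives $t\le B+A\,r(t)$ for every $t$. Thus $\varphi(A)\le B$, which covers $y=1$.

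For part 2, the excess for $y=1$ is $\min\{1,B\}\le B$. For $y=0$ we may assume $B<1$ and $A<\infty$. At $p=A/(A+B)$, the hypothesis and (2) give
$$\frac{2\sqrt{AB}}{A+B}=\zeta(p)\le(1-p)A+pB=\frac{2AB}{A+B}.$$
Hence $AB\ge1$, and by (3) the excess is at most $1/B\le A$. ∎

Our lower bounds use the following distributions. Part 1 uses the classical hard density (see Kodialam, 2019), and part 2 is the construction of Shen et al. (2025, Theorem 3.4).

**Lemma 3.4.**

1. *For $t\in(0,1]$, let $Q_t$ have density $ze^{t-z}/r(t)$ on $(0,t)$. For every $k$,*
$$r(t)\,\mathbb E_{Q_t}\xi(k,Z)=(t-k)_+.$$
*For $t\in[0,1]$, let $D_t$ set $Z=2$ with probability $p(t)$ and draw from $Q_t$ otherwise. Every purchase time has expected excess at least $t\,p(t)$ on $D_t$.*
2. *Fix $k$ and $p\in(0,1)$. Over distributions with base rate $p$, the supremum of $\mathbb E\,\xi(k,Z)$ is at least $\zeta(p)$ if $k<1$, and at least $p$ if $k\ge1$.*

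**Global analysis.** To make (5) tight, we choose the parameters from a tangent line. This requires concavity.

**Lemma 3.5.** *For $p\in[1/2,1]$, $\zeta(p)$ is an increasing, strictly concave function of $G(p)$. For $t\in[0,1]$, $t\,p(t)$ is an increasing concave function of $G(p(t))$. Both functions vanish at $0$.*

*Proof of Theorem 3.1.* We begin with the deterministic upper bound. If $p_L=1/2$, take $c=d=1$ and $\lambda=0$. Otherwise, take the tangent at $L$ to the first function in Lemma 3.5. It gives $c,\lambda>0$ with $c+\lambda L=\zeta(p_L)$ and $\zeta\le c+\lambda G$ on $[1/2,1]$. By symmetry the inequality holds on $[0,1]$. Set $d=c$. In both cases, taking expectations in (5) bounds the excess by $\zeta(p_L)$.

For the randomized upper bound, if $t_L=1$, take $c=1/(e-1)$ and $\lambda=0$. Otherwise $G(p(t_L))=L$, and we take the tangent at $L$ to the second function. In both cases $c,\lambda\ge0$ and
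$$t\,p(t)\le c+\lambda G(p(t))\quad\text{on }[0,1],\qquad c+\lambda L=t_L\,p(t_L).$$
Dividing the inequality by $p(t)$ gives the hypothesis of Lemma 3.3(1) with $d=c$. So the expected excess is at most $t_L\,p(t_L)$.

For the randomized lower bound, use $D_{t_L}$ with the constant predictor $p(t_L)$. This predictor is calibrated. Its loss is at most $L$ because $p(t_L)\ge p_L$. Lemma 3.4(1) gives the bound.

For the deterministic lower bound, use the constant predictor $p_L$, and let $k$ be the algorithm's response. If $k<1$, Lemma 3.4(2) gives $\zeta(p_L)$ with a calibrated predictor of loss $G(p_L)\le L$. The same holds if $k\ge1$ and $p_L\ge4/5$, because then $p_L\ge\zeta(p_L)$. In the remaining case let $Z=2$ always. The loss is $S(p_L,1)\le G(p_L)\le L$, and the excess is at least $1\ge\zeta(p_L)$. ∎

### 3.3 Ski rental with a known base rate

The bound (1) benefits either from rare long seasons or from an accurate predictor. The two benefits can be combined. Define
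$$V(\rho,L)=\sup\Bigl\{\int t\,d\nu\ :\ \int d\nu\le\rho,\ \int r\,d\nu\le1-\rho,\ \int s\,d\nu\le L\Bigr\},$$
where $\nu$ ranges over finite nonnegative measures on $[0,1]$. Since $r(0)=s(0)=0$, we may add mass at $0$ to make the total mass exactly $\rho$.

For squared error, also define
$$\bar\eta=\min\{\eta,\rho(1-\rho)\},\qquad W(\rho,\eta)=\rho\min\Bigl\{1,\ 2\sqrt{\tfrac{\bar\eta}{\rho-\bar\eta}}\Bigr\},$$
with $W(0,\eta)=0$. Then
$$V(\rho,\eta)\le\min\{\rho,\sqrt{2\eta},2\sqrt{\rho\eta}\},\qquad W(\rho,\eta)\le\min\{\rho,2\sqrt\eta,\sqrt{5\rho\eta}\}.\tag{6}$$
For $V$, apply Cauchy–Schwarz to $t\le\sqrt{2s(1+r)}$ and use $\int(1+r)\,d\nu\le\min\{1,2\rho\}$. For $W$, the second bound follows from $\rho-\bar\eta\ge\rho^2$. The third follows by treating $\bar\eta\le\rho/5$ and $\bar\eta>\rho/5$ separately.

**Theorem 3.6.** *Fix the base rate $\rho\in(0,1)$ and a positive bound on the loss.*

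1. *The optimal randomized ratio is exactly $1+V(\rho,L)$, and Algorithm 1 attains it. The value is unchanged by any upper bound on calibration error, including zero.*
2. *For squared error with $\bar\eta\le\rho/4$, we have $V(\rho,\eta)=\rho t$, where $t>0$ solves $e^t-1-t=\bar\eta/(\rho-\bar\eta)$.*
3. *For squared error, no deterministic algorithm beats $1+W(\rho,\eta)$, even for calibrated predictors. If $\bar\eta\le\rho/8$, Algorithm 1 attains this ratio without calibration.*

*Proof of part 1.* The program defining $V$ is convex, has finite value and three constraints, and is strictly feasible at $\nu=0$. Lagrange duality under Slater's condition gives $c,d,\lambda\ge0$ such that
$$V=d\rho+c(1-\rho)+\lambda L+\sup_{\nu\ge0}\int(t-d-cr-\lambda s)\,d\nu.$$
The supremum is finite, so the integrand is nowhere positive and the supremum is $0$. Lemma 3.3(1) now bounds the expected excess by $V$.

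Conversely, take a feasible $\nu$ of mass $\rho$. Draw a feature $t$ from the measure $(1+r)\,d\nu$, whose mass is at most $1$. Given $t$, predict $p(t)$ and draw $Z\sim D_t$. With the remaining probability, predict $0$ and set $Z=1/2$.

This predictor is calibrated, the base rate is $\rho$, and the loss is $\int s\,d\nu\le L$. By Lemma 3.4(1), every algorithm has expected excess at least $\int t\,d\nu$. ∎

We also obtain the correct order in the three parameters that appear in (1).

**Corollary 3.7.** *Let $\mu,\eta,\alpha\in(0,1]$ be known bounds on $\mathbb E F$, the mean-squared error, and the max calibration error. With absolute implied constants, the optimal randomized ratio is*
$$1+\Theta\Bigl(\min\bigl\{\mu+\alpha,\ \sqrt{\eta(\mu+\eta)}\bigr\}\Bigr).$$

### 3.4 Comparison to previous work

**Consistency and robustness.** Suppose the deterministic rule is tuned to a guess $\eta_0<1/4$, so that $c=d=\sqrt{\eta_0}$ and $\lambda=1/\sqrt{\eta_0}$. By (5), its expected ratio is at most $1+\sqrt{\eta_0}+\eta/\sqrt{\eta_0}$ when the true error is $\eta$. Since (5) is pointwise, the same holds for averages over arbitrary sequences of instances. On a single instance the ratio never exceeds $1+1/\sqrt{\eta_0}$.

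**Binary and soft predictions.** Anand et al. (2020) obtain ratio $1+2\sqrt\epsilon$ from a classifier with error $\epsilon$. Rounding $f$ gives a classifier with error at most $4\eta$, so the order $\sqrt\eta$ without calibration already follows from their approach, with constant $4$. Theorem 3.1 gives the optimal constants, $2$ and $\sqrt2$, and the whole curve.

The expression $1+t/(e^t-t)$ appears in Kodialam (2019) for one correctly reported probability. What is new in Theorem 3.1 is that this ratio can be guaranteed for all predictors of the corresponding loss at once.

## 4 Ski Rental with Known Calibration Error

We return to the setting of (1). Proofs not given here are in Appendix B.

### 4.1 Setup

The algorithm receives the prediction and an upper bound on calibration error. It knows neither the mean-squared error $\eta$ nor the base rate $\rho$. The functions $V$ and $W$ refer to squared error.

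### 4.2 Ski rental with max calibration error

Algorithm 2 changes the predicted odds of a short season only when they fall below $\alpha$. It then applies the rule of Shen et al. (2025) for perfectly calibrated predictions.

**Theorem 4.1.** *If the max calibration error is at most $\alpha\in[0,1]$, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{CR}]\le1+2\alpha+\min\Bigl\{\mathbb E F,\ \alpha+\sqrt{W(\rho,\eta)^2+\rho^2\alpha}\Bigr\}.$$
*In particular, $\mathbb E[\mathrm{CR}]\le1+3\alpha+2\sqrt{\eta+\alpha/4}$.*

Since $W\le\min\{1,2\sqrt\eta\}$, the square of the second entry in the minimum is at most $4\eta+(2+2\sqrt2)\alpha$. The corresponding square in (1) is $4\eta+12\alpha$. Thus both entries are strictly smaller than those in (1) whenever $\alpha>0$.

> **Algorithm 2**
>
> **Input:** prediction $v$, max calibration error $\alpha$.
>
> Set $\kappa=\max\{\alpha,(1-v)/v\}$, with $\kappa=\infty$ if $v=0$.
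>
> If $\kappa\ge1/4$, rent until time $1$. Otherwise rent until time $\sqrt\kappa$.

**Prediction-level analysis.** We compare the algorithm with the true conditional probability, because the mean-squared error controls $\mathbb E[P(1-P)]$ with no calibration term. Define
$$\psi(q)=\sqrt{\alpha+\min\{1,\ 4q/(1-q)\}}\qquad(0\le q\le1).$$

**Lemma 4.2.** *Given $F=v$ and $P=p$ with $|p-v|\le\alpha$, the expected excess of Algorithm 2 is at most $\min\{v+2\alpha,\ p\,\psi(1-p)+3\alpha\}$.*

**Global analysis.** We average this bound with weights proportional to $P$.

*Proof of Theorem 4.1.* Lemma 4.2 immediately bounds the expected excess by $\mathbb E F+2\alpha$. For the other bound, if $\alpha\ge1/4$, the algorithm always rents until time $1$. Its expected excess is then $\rho\le\rho\sqrt\alpha+2\alpha$, which suffices.

Suppose $\alpha<1/4$. On $[0,1/5]$, write $\psi=\sqrt h$ with $h=\alpha+4q/(1-q)$. Then
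$$2hh''-h'^2=\frac{16\,(\alpha(1-q)+4q-1)}{(1-q)^4}\le0.$$
So $\psi$ is increasing and concave on $[0,1/5]$. It is constant afterwards, and hence concave on $[0,1]$.

We have $\mathbb E P=\rho$ and $\eta=\mathbb E[P(1-P)]+\mathbb E(P-F)^2$. Together with the concavity of $p(1-p)$, this gives $\mathbb E[P(1-P)]\le\bar\eta$. For $\rho>0$, Jensen's inequality with weights $P/\rho$ yields
$$\mathbb E[P\,\psi(1-P)]\le\rho\,\psi(\bar\eta/\rho)=\sqrt{W^2+\rho^2\alpha}.$$
For $\rho=0$ the left side is zero. Lemma 4.2 completes the proof. ∎

By Theorem 3.6(3), this is the exact deterministic optimum when $\alpha=0$. The leading dependence on $\alpha$ is optimal as well.

**Theorem 4.3.** *Fix $\gamma\in[0,1/4)$. No deterministic algorithm given only $v$ and $\alpha$ guarantees $\mathbb E[\mathrm{CR}]\le1+2\sqrt{\eta+\gamma\alpha}+o(\sqrt\alpha)$ as $\alpha\to0$, where the last term depends only on $\alpha$.*

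### 4.3 Ski rental with weaker calibration

Under the weaker measures, an individual prediction can be completely wrong. Algorithm 3 regularizes its choice of strategy. This limits both the cost of such a prediction and the algorithm's sensitivity to $v$.

**Theorem 4.4.** *Let $\epsilon\in(0,1]$.*

1. *If $\mathrm{ECE}\le\epsilon$, Algorithm 3 with $\delta=\epsilon^{1/2}$ satisfies $\mathbb E[\mathrm{CR}]\le1+V(\rho,\eta)+4\epsilon^{1/2}$.*
2. *If $\mathrm{smCE}\le\epsilon$, Algorithm 3 with $\delta=\epsilon^{1/4}$ satisfies $\mathbb E[\mathrm{CR}]\le1+V(\rho,\eta)+6\epsilon^{1/4}$.*

*No randomized algorithm given only $v$ and $\epsilon$ can replace the constant $4$ by $1/5$, even under max calibration error at most $\epsilon$. None can replace $6$ by $1/10$.*

> **Algorithm 3**
>
> **Input:** prediction $v$, parameter $\delta\in(0,1]$.
>
> Let $a(v)$ minimize $J_v(a)=(1-v)a+v\varphi(a)+\delta^3a^2/2$ over $a\ge0$.
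>
> Follow $\mathcal R_{a(v)}$.

### 4.4 Comparison to previous work

The table evaluates the guarantees at $\eta=\alpha=0.01$ and $\mathbb E F=\rho=1/2$, rounded up.

| Guarantee | Algorithm knows | Deterministic | Randomized |
|---|---|---|---|
| Shen et al. (2025) | $\alpha$ | 1.420 | — |
| Theorem 4.1 | $\alpha$ | 1.182 | — |
| Theorem 3.1 | $\eta$ | 1.200 | 1.139 |
| Theorem 3.6 | $\eta,\rho$ | 1.143 | 1.098 |

The last two rows are optimal for their information and hold at every calibration error.

## 5 Conclusion

The loss of a probabilistic predictor and the base rate determine exactly what a randomized ski rental algorithm can guarantee. Calibration lets an algorithm approach that guarantee without knowing either quantity.

Two questions remain. We have found the deterministic optimum for uncalibrated predictors with a known base rate only in the range of Theorem 3.6(3). Also, Theorem 4.4 determines the exponents but not the constants.

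## A Known Loss Proofs

**Proof of Lemma 3.2.** Put $C(u)=\min\{1,a(e^u-1)\}$. For $z\le1$, the expected cost is
$$\Pr[K<z]+\mathbb E\min\{K,z\}=z+C(z)-\int_0^zC(u)\,du.$$
The continuous function $C(z)-\int_0^zC$ vanishes at $0$. Its derivative is $a$ until $C$ reaches $1$, and $-1$ afterwards. It is therefore at most $az$.

For $z>1$, the expected excess is $\mathbb E K=\int_0^1(1-ar'(u))_+\,du$. This equals $\varphi(a)$ because $1-ar'$ is nonincreasing. ∎

**Proof of Lemma 3.4.** Integration gives $\int_0^tze^{t-z}\,dz=r(t)$, so $Q_t$ is a probability distribution. If $k\ge t$, the excess on $Q_t$ is zero. If $k<t$, then
$$r(t)\,\mathbb E_{Q_t}\xi(k,Z)=\int_k^t(1+k-z)e^{t-z}\,dz=\bigl[(z-k)e^{t-z}\bigr]_k^t=t-k.$$
Since $1-p(t)=p(t)r(t)$, the expected excess on $D_t$ is at least $p(t)\bigl(\min\{k,1\}+(t-k)_+\bigr)\ge t\,p(t)$.

For part 2, put mass $p$ at $2$ and the rest at some $z\le1$. If $k\ge1$, the expected excess is at least $p$. If $k<1$, let $z\downarrow k$. The expected excess tends to $pk+(1-p)/k\ge\zeta(p)$, which is infinite when $k=0$. ∎

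**Proof of Lemma 3.5.** The first claim is classical. For squared error, $\zeta=2\sqrt G$. For cross-entropy, set $u=\ln(p/(1-p))$. Then $d\zeta/dG=2\sinh(u/2)/u$ is positive and strictly increasing in $u>0$, while $G$ is decreasing in $u$.

For the second claim, by composition it suffices to show that $H=t/(1+r)$ is an increasing concave function of $\zeta(p(t))=2\sqrt r/(1+r)$. On $(0,1)$,
$$\frac{dH}{dt}=\frac{(1-t)e^t}{(1+r)^2}>0,\qquad\frac{d\zeta}{dt}=\frac{r'(1-r)}{\sqrt r\,(1+r)^2}>0.$$
Consequently,
$$\frac d{dt}\ln\frac{dH}{d\zeta}=\Bigl(\frac{r'}{2r}-\frac{e^t}{r'}\Bigr)+\Bigl(\frac{r'}{1-r}-\frac t{1-t}\Bigr).$$
The first bracket is nonpositive by (4). Since $r'=r+t$, the second is nonpositive exactly when $r\le t^2$, which also follows from (4). ∎

**Proof of Theorem 3.6(2).** The stated $t$ satisfies $s(t)=\bar\eta/\rho\le1/4$ and $\rho\,r(t)\le1-\rho$. So mass $\rho$ at $t$ is feasible, and $V\ge\rho t$.

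We next show that the tangent to $s$ at $t$ lies below $s$ on $[0,1]$. Differentiation gives
$$s''(u)=\frac{e^u\,(4-u-e^u-2e^{-u})}{(1+r(u))^3}.$$
The factor $4-u-e^u-2e^{-u}$ is decreasing, and it is positive at $u_0=0.73$. Thus $s$ is convex up to a point beyond $u_0$ and concave afterwards. Also $s(u_0)>0.256$, so $t<u_0$.

The tangent at $u$ has value $s(u)+(1-u)s'(u)$ at $1$. This value increases on $[0,u_0]$, and
$$s(u_0)+(1-u_0)s'(u_0)<0.4171<0.418<s(1).$$
The tangent at $t$ is therefore below $s$ on the convex part and at both ends of the concave part. Hence it is below $s$ everywhere.

Let $\nu$ be feasible with mass $\rho$. Concavity of $r\mapsto r/(1+r)$ gives $\int s\,d\nu\le\rho(1-\rho)$, so $\int s\,d\nu\le\bar\eta=\rho s(t)$. Integrating the tangent inequality gives $s'(t)\bigl(\int u\,d\nu(u)-\rho t\bigr)\le0$. Since $s'(t)>0$, we get $V\le\rho t$. ∎

**Proof of Theorem 3.6(3).** Let $q=\bar\eta/\rho$ and $p=1-q\ge\rho$.

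For the lower bound, predict $p$ with probability $\rho/p$, and on that event use Lemma 3.4(2). Otherwise predict $0$ and set $Z=1/2$. The predictor is calibrated, its error is $\bar\eta$, and the base rate is $\rho$. The supremum of the expected excess is at least $(\rho/p)\min\{p,\zeta(p)\}=W$.

For the upper bound, assume $q\le1/8$. If $\eta\ge\rho(1-\rho)$, then $p=\rho$. Always renting until $\sqrt{q/p}$ gives expected excess at most $2\sqrt{pq}=W$.

Otherwise $\eta=\rho q$. Take $c=0$, $\lambda=(p^3q)^{-1/2}$ and $d=\lambda q(p-q)$. With $A(v)=\lambda v^2$ and $B(v)=d+\lambda(1-v)^2$, expansion gives
$$A(v)B(v)-1=\lambda^2(v-p)^2\bigl((v-q)^2-q\bigr).$$
This is nonnegative for $v\ge1/2$, because $(3/8)^2\ge1/8$. Since $B(1/2)\ge A(1/2)$, it also follows that $B(v)\ge B(1/2)\ge1$ for $v\le1/2$. By (3), the guarantee (5) holds. The expected excess is at most $d\rho+\lambda\eta=2\rho\lambda pq=W$. ∎

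**Proof of Corollary 3.7.** Renting until time $1$ has expected excess $\rho\le\mu+\alpha$. Also $s(t)\ge r(t)/2\ge t^2/4$, so Lemma 3.3(1) applies with $c=0$ and $d=1/\lambda$ for any $\lambda>0$. This gives expected excess at most $\rho/\lambda+\lambda\eta$. The inequality $y\le2v+2(v-y)^2$ implies $\rho\le2(\mu+\eta)$. Optimizing $\lambda$ gives $\sqrt{8\eta(\mu+\eta)}$.

For the lower bound we use two instances. First, take $\rho=\mu/2$ and place mass $\rho$ at $t=\min\{1,\sqrt{\eta/\rho}\}$. This is feasible because $s\le r\le t^2$. The calibrated construction in Theorem 3.6(1) forces expected excess at least $\frac12\min\{\mu,\sqrt{\mu\eta}\}$.

Second, let $m=\frac12\min\{\alpha,\eta\}$ and predict $0$ always. Draw $Z\sim D_1$ with probability $(e-1)m$, and otherwise set $Z=1/2$. Both errors equal $m$, and the expected excess is at least $m$.

If $\eta\le\mu$, the first instance suffices. If $\eta>\mu$, the larger of the two bounds is at least $\frac14\min\{\mu+\alpha,\eta\}$, and $\sqrt{\eta(\mu+\eta)}\le\sqrt2\,\eta$. ∎

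## B Known Calibration Error Proofs

**Proof of Lemma 4.2.** Write $q=1-p$.

*Case 1: $\kappa\ge1/4$.* The expected excess is $p\le v+\alpha$. If $p\le4/5$, then $\psi(q)\ge1$ and we are done.

Otherwise put $\beta=p-4/5\in(0,1/5]$. Either $v\le4/5$ or $\alpha\ge1/4$, so $\beta\le\alpha$. We have $p^2=4pq+5p\beta$ and $9\beta\le1.44+2.6\beta\le p+p^2$. Therefore
$$(p-3\beta)^2=4pq+\beta(9\beta-p)\le4pq+\alpha p^2=p^2\psi(q)^2,$$
which gives $p\le p\,\psi(q)+3\alpha$.

*Case 2: $\kappa<1/4$.* If $\kappa=0$, then $p=v=1$ and the excess is zero. Otherwise let $k=\sqrt\kappa$ and $w=1/(1+\kappa)\in(4/5,v]$.

We claim that $|p-w|\le\alpha$. This is clear if $w=v$. If not, then $\kappa=\alpha$ and $w\ge1-\alpha$, so $w-\alpha\le v-\alpha\le p\le1\le w+\alpha$.

By (3), the expected excess is at most
$$m:=pk+q/k=2kw+(w-p)(1/k-k)\le2kw+\alpha/k.$$
Since $\alpha/k\le k<1/2<w$,
$$w+2\alpha-(2kw+\alpha/k)=(1-2k)(w-\alpha/k)\ge0.$$
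Hence $m\le w+2\alpha\le\min\{v+2\alpha,\ p+3\alpha\}$. This proves the first bound, and also the second when $p\le4/5$.

For $p>4/5$, write $m^2=4pq+u^2$, where
$$u=|pk-q/k|=|p-w|(1/k+k)\le\alpha/k+\alpha k.$$
We have $q\le1-w+\alpha\le2k^2$, so $\alpha/k=p\alpha/k+q\alpha/k\le p\sqrt\alpha+2\alpha k$. Thus $u\le p\sqrt\alpha+3\alpha$. The triangle inequality in $\mathbb R^2$ gives $m\le\sqrt{4pq+p^2\alpha}+3\alpha=p\,\psi(q)+3\alpha$. ∎

**Proof of Theorem 4.3.** Use the constant predictor $1-\alpha$, and let $k$ be the algorithm's response. Both distributions below have max calibration error exactly $\alpha$.

If $Z=2$ always, then $\eta=\alpha^2$. The guarantee forces $\min\{k,1\}\le(2\sqrt\gamma+o(1))\sqrt\alpha$. Hence $k\le\sqrt\alpha$ for small $\alpha$.

Now move probability $2\alpha$ to a season just longer than $k$. Then $\eta=2\alpha-3\alpha^2$, and the expected excess approaches
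$$(1-2\alpha)k+2\alpha/k\ge(3-2\alpha)\sqrt\alpha.$$
The inequality holds because the left side decreases on $(0,\sqrt\alpha]$. The guarantee allows only $(2\sqrt{2+\gamma}+o(1))\sqrt\alpha$. Since $2\sqrt{2+\gamma}<3$, this is a contradiction. ∎

For Theorem 4.4, define $\tau(v)\in[0,1]$ by $r(\tau(v))=\min\{(1-v)/v,\ e-2\}$. We need two lemmas.

**Lemma B.1.** *For every $v$, $J_v(a(v))\le v\tau(v)+\delta$. The function $g(v)=\varphi(a(v))-a(v)$ satisfies $|g|\le1/\delta$ and is $3/\delta^3$-Lipschitz.*

*Proof.* The unique maximizer defining $\varphi(a)$ is $t_a=\min\{1,\ln(1+1/a)\}$. Thus $\varphi$ is convex with values in $[0,1]$, and $\varphi'(a)=-r(t_a)\in[2-e,0]$. By (4), $\varphi(a)\le1/(2a)$.

For the first claim, write $\tau=\tau(v)$. If $\tau=1$, use $J_v(0)=v$. If $\tau=0$, then $v=1$ and $J_v(1/\delta)\le\delta$. Otherwise $a^*=1/r'(\tau)$ satisfies $(1-v)a^*+v\varphi(a^*)=v\tau$. Replacing $a^*$ by $\min\{a^*,1/\delta\}$ increases this expression by at most $\varphi(1/\delta)\le\delta/2$. The quadratic term adds at most $\delta/2$.

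If $a=a(v)>0$, stationarity and (4) give
$$\delta^3a\le r(t_a)\le r'(t_a)^2/2\le1/(2a^2).$$
So $a(v)\le1/\delta$, and $|g|\le1/\delta$.

Finally, $J_v$ is $\delta^3$-strongly convex, and $|J_v'-J_{v'}'|\le(e-1)|v-v'|$. Its minimizer is therefore $(e-1)/\delta^3$-Lipschitz in $v$. The map $a\mapsto\varphi(a)-a$ is $(e-1)$-Lipschitz, and $(e-1)^2<3$. ∎

**Lemma B.2.** *If $\mathrm{smCE}\le\epsilon$, then $\mathbb E[F\tau(F)]\le V(\rho,\eta)+2\sqrt\epsilon$.*

*Proof.* Let $\mu=\mathbb E F$ and $\sigma=\mathbb E[F(1-F)]\le\min\{\mu,1-\mu\}$. The test functions $\pm1$ give $|\rho-\mu|\le\epsilon$. Since $\eta-\sigma=\mathbb E[(Y-F)(1-2F)]$, the test functions $\pm(1/2-v)$ give $|\eta-\sigma|\le2\epsilon$.

Define $\nu(E)=\mathbb E[F\,\mathbb 1\{\tau(F)\in E\}]$. We have $v\,r(\tau(v))\le1-v$ and $s(\tau(v))\le1-v$, so $\nu$ is feasible for $V(\mu,\sigma)$. By (6),
$$\mathbb E[F\tau(F)]=\int t\,d\nu\le\sqrt{2\sigma}.$$
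This suffices if $\sigma\le2\epsilon$.

Otherwise scale $\nu$ by $1-2\epsilon/\sigma$. Each of the three bounds $\mu$, $1-\mu$ and $\sigma$ decreases by at least $2\epsilon$, so the scaled measure is feasible for $V(\rho,\eta)$. The objective decreases by at most $(2\epsilon/\sigma)\sqrt{2\sigma}\le2\sqrt\epsilon$. ∎

**Proof of Theorem 4.4.** In both parts $\mathrm{smCE}\le\epsilon$. By Lemmas 3.2, B.1 and B.2,
$$\begin{aligned}
\mathbb E[\mathrm{CR}]-1&\le\mathbb E\bigl[(1-F)a(F)+F\varphi(a(F))\bigr]+\mathbb E[(Y-F)g(F)]\\
&\le V(\rho,\eta)+2\sqrt\epsilon+\delta+\min\Bigl\{\frac{\mathrm{ECE}}\delta,\ \frac{3\,\mathrm{smCE}}{\delta^3}\Bigr\}.
\end{aligned}$$
The stated choices of $\delta$ give the upper bounds.

For the lower bounds, suppose an algorithm guarantees $1+V(\rho,\eta)+\Delta$ with $0<\Delta\le1/5$. By (6), its expected excess is at most $\sqrt{2\eta}+\Delta$. Let $K$ be its purchase time on the prediction $1$. The perfect instance $F=1$, $Z=2$ forces $\mathbb E\min\{K,1\}\le\Delta$. By Lemma 3.4(1) and (4), the expected excess of $K$ on $Q_{2\Delta}$ is
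$$\frac{\mathbb E(2\Delta-K)_+}{r(2\Delta)}\ge\frac{\Delta}{4(e-2)\Delta^2}>\frac1{3\Delta}.\tag{7}$$

*Max calibration error.* Let $\Delta=\sqrt\epsilon/5$ and predict $1$ always. Draw $Z\sim Q_{2\Delta}$ with probability $\epsilon$, and otherwise set $Z=2$. The max calibration error and $\eta$ both equal $\epsilon$. By (7), the expected excess is at least $\frac53\sqrt\epsilon>\sqrt{2\eta}+\Delta$, a contradiction.

*Smooth calibration error.* Let $\Delta=\epsilon^{1/4}/10$ and $\gamma=\sqrt\epsilon$. With probability $\gamma/(1+\gamma)$, predict $1$ and draw $Z\sim Q_{2\Delta}$. Otherwise predict $1-\gamma$ and set $Z=2$. Then $\eta=\gamma$, and every $1$-Lipschitz $g$ satisfies
$$\mathbb E[g(F)(Y-F)]=\frac{\gamma}{1+\gamma}\bigl(g(1-\gamma)-g(1)\bigr)\le\epsilon.$$
By (7), the expected excess is at least $\gamma/(6\Delta)=\frac53\epsilon^{1/4}>\sqrt{2\eta}+\Delta$, again a contradiction. ∎
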